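# The Price of a Wrong Threshold in Two Level Processor Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Two Level Processor Sharing (TLPS) queue with Poisson arrivals, load $\rho$, and hyper-exponential job sizes with finitely many phases. We ask by what factor the expected sojourn time can exceed its minimum when the threshold misses its optimal value by a factor $c>1$. The worst case is taken over job size distributions at the given load.

With two phases, for fixed $c$ and $\rho\to1$, the factor is asymptotic to $\frac14(1-\rho)^{-(c-1)/(2c)}$ when the threshold is too small, and grows more slowly than $\ln\frac1{1-\rho}$ when it is too large. With three or more phases the asymmetry disappears: in both directions the factor equals $(1-\rho)^{-(c-1)/(2c-1)}$ up to absolute constants. Hedging against the error halves this exponent and can do no better. In contrast, an error by a factor $c$ in the idle probability of the high priority queue never costs more than a factor $c$.

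**Key-words:** Two Level Processor Sharing, hyper-exponential distribution, threshold sensitivity, lower bound.

## 1 Introduction

Serving short jobs first reduces delay, but a server often does not know which jobs are short. The Two Level Processor Sharing (TLPS) discipline [6] uses attained service instead: a job has high priority until it has received $\theta$ units of service. For job sizes with a decreasing hazard rate, TLPS is at least as good as Processor Sharing (PS) for every $\theta$ [1]. The size of the gain depends on $\theta$, which in practice is computed from an estimated distribution.

Avrachenkov, Brown and Osipova [3] studied the choice of $\theta$ for hyper-exponential job sizes. They found the expected sojourn time for two phases, approximated the optimal threshold, and gave an upper bound for many phases. Their experiments led to three observations on sensitivity:

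1. An error of 50% in the threshold does little harm.
2. A threshold that is too large is safer than one that is too small.
3. The sensitivity falls as the variance of the job size grows.

We determine how far these observations can be turned into guarantees.

The closest earlier work besides [3] is that of Osipova [9], who obtained an exact formula for any number of phases. Chen and Dong [4] examine numerically the sensitivity of a size cutoff in a queue with two priority classes. With job size estimates, bounded multiplicative errors need only cost a factor independent of the load [10], and two-queue policies can also tolerate such errors [7]. In a model without arrivals, the Gittins policy is fragile under errors in the distribution and is repaired by lengthening its service quanta [8]. We know of no earlier worst-case analysis of the sensitivity of TLPS to its threshold.

In Section 2 we define the model and the *loss*, which is the ratio of the expected sojourn time to its minimum over $\theta$. We prove that the logarithm of the expected sojourn time is a 1-Lipschitz function of the logarithm of the idle probability of the high priority queue.

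In Section 3 we find the exact asymptotics of the worst-case loss for two phases. In Section 4 we prove upper bounds for any finite number of phases, and construct three-phase distributions that attain them up to constants. The table shows the results for fixed $c$ and $\rho\to1$, with $\delta=1-\rho$ and $L=\ln(1/\delta)$. In the last column the scheduler knows the scale of the job sizes up to a factor $c$ and picks the threshold with the best guarantee.

| Phases | Too small by a factor $c$ | Too large by a factor $c$ | Best hedge |
|---|---|---|---|
| $2$ | $\sim\frac14\,\delta^{-\frac{c-1}{2c}}$ | $\sim(c-1)L/\ln L$ | $\sim(c-1)L/\ln L$ |
| $\ge3$ | $\Theta\big(\delta^{-\frac{c-1}{2c-1}}\big)$ | $\Theta\big(\delta^{-\frac{c-1}{2c-1}}\big)$ | $\Theta\big(\delta^{-\frac{c-1}{4c-2}}\big)$ |

Thus, in the worst case, the second observation holds for two phases and fails for three. The first and third do not extend to all hyper-exponential distributions, since our examples have unbounded loss and arbitrarily large variance. The examples depend on the load and need heavy traffic, so they do not contradict the computations in [3].

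The proof of one technical lemma is left to the Appendix.

## 2 Model description

### 2.1 Main definitions

Jobs arrive in a Poisson stream of rate $\lambda$ to a server of unit speed. Jobs with attained service below $\theta$ share the server equally. When there are none, the other jobs share it equally. The job size has tail
$$\overline F(x)=\sum_{i=1}^Np_ie^{-\mu_ix},\qquad N<\infty .$$
Phase $i$ carries the load $\rho_i=\lambda p_i/\mu_i$, and $\rho=\sum_i\rho_i<1$. We specify a system by the pairs $(\rho_i,\mu_i)$, which determine $\lambda=\sum_i\rho_i\mu_i$ and $p_i=\rho_i\mu_i/\lambda$. Throughout, $\delta=1-\rho$ and $L=\ln(1/\delta)$.

Let $\overline T(\theta)$ be the stationary expected sojourn time. We work with the expected number of jobs, $n(\theta)=\lambda\overline T(\theta)$. It satisfies
$$\rho\le n(\theta)\le n(0)=\rho/\delta. \tag{1}$$
The lower bound holds because a sojourn time is at least the job size. The upper bound is the theorem of [1] that the expected sojourn time under TLPS is at most that under PS when the hazard rate is decreasing.

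Since $n$ is continuous and tends to $\rho/\delta$ at infinity, it has a minimizer $\theta_*$. Our results hold for every minimizer. The loss on an interval $I$ is $\ell(I)=\max_{\theta\in I}n(\theta)/n(\theta_*)$. For $c>1$ we define
$$S_N^-=\sup\ell([\theta_*/c,\theta_*]),\qquad S_N^+=\sup\ell([\theta_*,c\theta_*]),\qquad S_N^0=\sup\,\inf_{\tau\ge0}\ell([\tau,c\tau]),$$
where the suprema are over all systems with load $\rho$ and at most $N$ phases.

To interpret $S_N^0$, multiply all job sizes by $s$ and keep the load. Then $n(\theta)$ becomes $n(\theta/s)$. So $S_N^0$ is the best guarantee that a fixed threshold can give when everything is known except $s\in[1,c]$. Taking $\tau=\theta_*$ shows that $S_N^0\le S_N^+$.

### 2.2 The expected sojourn time in the TLPS system

The idle probability of the high priority queue is
$$u(\theta)=1-\lambda\int_0^\theta\overline F(x)\,dx=\delta+\sum_i\rho_ie^{-\mu_i\theta}.$$
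We set
$$h=-\frac{u'}u,\qquad D=\int_0^\theta u(x)\,dx,\qquad V=\frac Du,\qquad W=V-\theta .$$
The function $u$ is log-convex, so $h$ is nonincreasing. Also $V'=1+Vh$ and $W'=Vh$. Integration by parts gives $W=\lambda\int_0^\theta x\overline F(x)\,dx/u$, the mean high priority workload.

For fixed $\theta$ let $k(x)=\lambda\overline F(\theta+x)/u(\theta)$, $x\ge0$. Then $k(0)=h$ and $q:=\int_0^\infty k=1-\delta/u$. In this notation Kleinrock's formulas ([6], see [3, Section 2.2]) read
$$n=\frac1u-1+Wh+\int_0^\infty\alpha'(x)k(x)\,dx, \tag{2}$$
where $\alpha'$ is the unique bounded solution [2] of
$$\alpha'(x)=\int_0^\infty\alpha'(t)k(x+t)\,dt+\int_0^x\alpha'(t)k(x-t)\,dt+2Vk(x)+1. \tag{3}$$

Let $r=k+k*k+k*k*k+\cdots$ and $Q=\int_0^\infty r(x)^2dx$. We have $r(0)=h$ and $\int_0^\infty r=u/\delta-1$. The Laplace transforms satisfy $\hat r=\hat k/(1-\hat k)$. The next lemma is another form of Osipova's formula [9]. We verify it directly.

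**Lemma 1.** *We have*
$$n=\frac1u-1+f,\qquad\text{where}\quad f=\frac u\delta-1+Wh+2VQ\ge0. \tag{4}$$

**Proof.** Let $U$ be the unit mass at $0$ plus the measure $r(x)\,dx$, and let $\check U$ be its reflection. Then $U*\check U$ is the unit mass at $0$ plus $\psi(|x|)\,dx$, where $\psi(x)=r(x)+\int_0^\infty r(t)r(x+t)\,dt$.

Since $r=k+k*r$, we have $U*\check U-k*U*\check U=\check U$, which has no mass on $(0,\infty)$. Hence
$$\psi(x)=k(x)+\int_{-\infty}^x\psi(|t|)k(x-t)\,dt,\qquad x>0 .$$
So $\alpha'=1/(1-q)+2V\psi$ solves (3). Finally $\int\psi k=\int r\,(k+r*k)=Q$, and (2) gives (4). ∎

Suppose that $k(x)=(ve^{-x}+\kappa ze^{-\kappa x})/u$ with $u=\delta+v+z$. Then
$$\hat r(s)=\frac{hs+\kappa q}{s^2+(1+\kappa-h)s+\kappa(1-q)} .$$
A function with transform $(a_1s+a_0)/(s^2+d_1s+d_0)$, where $d_0,d_1>0$, has squared $L^2$ norm $(a_1^2+a_0^2/d_0)/(2d_1)$. Therefore, in agreement with [3, Theorem 1],
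$$2Q=\frac uE\Big(h^2+\frac{\kappa q^2u}\delta\Big),\qquad E:=u(1+\kappa-h)=\delta+z+\kappa(\delta+v). \tag{5}$$

### 2.3 Dependence on the threshold

**Lemma 2.** *We have $2Q\le h(u/\delta-1)$. Moreover, $dQ/d\theta=-h^2-J$ with $hQ\le J\le2hQ$.*

The proof is in the Appendix.

**Theorem 3.** *The function $f$ is nonincreasing, and for all thresholds $\theta,t\ge0$,*
$$\frac{\overline T(t)}{\overline T(\theta)}\le\max\Big\{\frac{u(t)}{u(\theta)},\frac{u(\theta)}{u(t)}\Big\}. \tag{6}$$

**Proof.** Differentiating (4) and using Lemma 2 and $h'\le0$, we get
$$f'=\Big(2Q-\frac{hu}\delta\Big)-Vh^2+Wh'+2V(hQ-J)\le-h .$$
Thus $f$ is nonincreasing and $n'=h/u+f'\le h(1/u-1)\le hn$. The same expression gives
$$n'+hn=2h\Big(\frac1u-1\Big)-\theta h^2+Wh'+2Q+2V(2hQ-J). \tag{7}$$

Put $w_i=\rho_i\mu_ie^{-\mu_i\theta}$ and $\varphi_i=(e^{\mu_i\theta}-1-\mu_i\theta)/\mu_i^2$. Then
$$\sum_i w_i=-u',\quad \sum_i w_i\mu_i=u'',\quad \sum_i w_i\varphi_i=uW,\quad \sum_i w_i\mu_i\varphi_i=1-u+\theta u' .$$
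Since $\varphi_i$ increases with $\mu_i$, Chebyshev's sum inequality [5] gives $uWu''\le-u'(1-u+\theta u')$. As $h'\ge-u''/u$, it follows that $-Wh'\le h(1/u-1)-\theta h^2$. So (7) is nonnegative.

We have shown that $|(\ln n)'|\le h=-(\ln u)'$. Integration gives (6). ∎

The monotonicity of $f$ also gives
$$n(t)-n(\theta)\le\frac1{u(t)}-\frac1{u(\theta)},\qquad t\ge\theta. \tag{8}$$

## 3 Job size distributions with two phases

### 3.1 Notations and explicit form

With a single phase $n$ is constant, so we assume $\rho_1,\rho_2>0$ and choose the time unit so that $\mu_1=1$ and $\mu_2=\kappa<1$. We write
$$v=\rho_1e^{-\theta},\quad z=\rho_2e^{-\kappa\theta},\quad y=\delta+z,\quad \sigma=\rho_2+\kappa\rho_1,\quad \xi=\frac{e^{\kappa\theta}-1}\kappa .$$
Then $u=y+v$ and $E=y+\kappa(\delta+v)$. We also put
$$j=\kappa(1+\theta)+\xi-\theta,\qquad H_0=\frac{\kappa\rho_1}y+e^{\kappa\theta},\qquad H=H_0+\frac\delta u\Big(\frac{\kappa\rho_1}y+j\Big).$$

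**Lemma 4.** *The expected number of jobs is the following sum of positive terms:*
$$n=\frac\sigma\delta+(1-\kappa)\Big(\frac{\rho_1}y+G\Big),\qquad G=\frac{zvH}{\delta E}. \tag{9}$$

**Proof.** By (4), $n=1/u+u/\delta-2-\theta h+V(h+2Q)$. From (5), $hu=v+\kappa z$ and $qu=v+z$, we get
$$h+2Q=\frac{v+\kappa z}\delta-\frac{(1-\kappa)^2vz}{\delta E}.$$
Now $1-u=\rho_1-v+\kappa\xi z$ and $D-\delta\theta=\rho_1-v+\xi z$. Hence
$$\begin{aligned}\delta u\Big(\frac\rho\delta-n\Big)&=(1-u)(v+z)-(D-\delta\theta)(v+\kappa z)+\frac{(1-\kappa)^2vzD}E\\&=(1-\kappa)z\Big(\rho_1-v-\xi v+\frac{(1-\kappa)vD}E\Big).\end{aligned}$$
Since $\rho-\sigma=(1-\kappa)\rho_1$, the first identity in (9) holds with
$$G=\frac{zv}{\delta uE}\Big[\frac{\rho_1E}y+(1+\xi)E-(1-\kappa)D\Big].$$
The bracket equals $\kappa\rho_1(u+\delta)/y+(u+\kappa\delta)+\xi(\delta+\kappa u)-(1-\kappa)\delta\theta$, which is $uH$. ∎

We record three consequences. First, $0\le j'\le j\le\kappa(1+\theta)^2e^{\kappa\theta}$, $h\le1$ and $-y'/y\le\kappa$. Therefore
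$$0\le H'\le\kappa H_0+2(H-H_0). \tag{10}$$
Second, $H\ge\kappa\rho_1/y$ gives
$$\delta G\ge\rho_1\cdot\frac zy\cdot\frac{\kappa v}E. \tag{11}$$
Third, at $\theta=L$ we have $v\le\delta$, hence $G\le H$, and
$$n(\theta_*)\le n(L)\le\frac\sigma\delta+\frac3{z(L)}+e^{\kappa L}\big(1+\kappa(1+L)^2\big). \tag{12}$$

### 3.2 The optimal threshold in heavy traffic

The approximation of $\theta_*$ in [3] is for $\kappa\to0$ at a fixed load. We need one that allows all parameters to vary.

**Lemma 5.** *Along any sequence of two-phase systems with $\delta\to0$ and $\delta n(\theta_*)\to0$, we have $\kappa\to0$, $\rho_1\to1$, $z(\theta_*)/\delta\to\infty$, and*
$$e^{-\theta_*}\sim\frac{\kappa\delta}\sigma,\qquad \kappa\theta_*=\kappa L+o(1),\qquad H(\theta_*)\sim\frac\sigma{z(\theta_*)},\qquad n(\theta_*)\sim\frac\sigma\delta+\frac1{z(\theta_*)} .$$

**Proof.** All functions are evaluated at $\theta_*$. Each term in (9) is $o(1/\delta)$. The first term gives $\sigma\to0$, so $\rho_2\to0$, $\rho_1\to1$ and $\kappa\to0$. The second gives $\delta/y\to0$. The third and (11) give $\kappa v/E\to0$. Hence $E\sim y\sim z$ and $\delta/u\to0$.

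By (1), $\theta_*>0$ eventually, so $n'(\theta_*)=0$. This condition reads
$$\frac{\kappa\rho_1z}{y^2}=-G'=G\Big(1+\kappa-\frac{\kappa(v+z)}E-\frac{H'}H\Big). \tag{13}$$

We first bound $\theta_*$ roughly. The right side of (13) is at most $2G$, and $E\ge y$, so $e^{\theta_*}\le2yH/(\kappa\delta)$. Also $yH\le2\kappa+ye^{\kappa\theta_*}+\delta j\le1+\delta j$ eventually, because $ye^{\kappa\theta_*}\sim\rho_2\to0$. Therefore
$$e^{\theta_*}\le\frac2{\kappa\delta}+2(1+\theta_*)^2e^{\kappa\theta_*}.$$
It follows that $\theta_*=O(\ln(1/\omega))$, where $\omega=\min\{\kappa,\delta\}$.

Comparing $\delta j/u$ with each of the two terms of $H_0$, we now obtain
$$\frac{\delta j}{uH_0}\le2\omega(1+\theta_*)^2e^{\kappa\theta_*}=\omega^{1-o(1)}\to0 .$$
Thus $H\sim H_0\sim\sigma/z$, and $H'/H\to0$ by (10). Equation (13) becomes $\kappa/z\sim G\sim v\sigma/(\delta z)$. This gives the asymptotics of $e^{-\theta_*}$ and, through (9), those of $n(\theta_*)$. Finally, $\kappa\rho\le\sigma\le1$ implies $\kappa\ln(\sigma/\kappa)\to0$, so $\kappa\theta_*=\kappa L+o(1)$. ∎

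### 3.3 Worst-case loss

**Theorem 6.** *For fixed $c>1$ and $\rho\to1$,*
$$S_2^-\sim\frac14\,\delta^{-\frac{c-1}{2c}},\qquad S_2^+\sim S_2^0\sim\frac{(c-1)L}{\ln L}.$$

**Proof.** Write $Y=n(\theta)/n(\theta_*)$. By (1) and (9),
$$Y\le\frac\rho{\delta n(\theta_*)}\le\frac\rho\sigma\le\frac1\kappa .$$
For the upper bounds it suffices to consider sequences with $Y\to\infty$, and Lemma 5 applies to these.

*Upper bound for $S_2^+$.* Let $\theta_*\le\theta\le c\theta_*$. By (8), $n(\theta)\le n(\theta_*)+e^{(c-1)\kappa\theta_*}/z(\theta_*)$. Lemma 5 gives
$$\ln Y\le(c-1)\kappa L+O(1)\le(c-1)L/Y+O(1).$$
Hence $Y\le(1+o(1))(c-1)L/\ln L$.

*Lower bound for $S_2^0$.* Fix $\eta>0$ and take
$$\kappa=\frac{(1+\eta)\ln L}{(c-1)L},\qquad \rho_2=\delta Le^{\kappa L},\qquad \theta_1=L-\sqrt L .$$
Then $\sigma\sim\kappa$, and (12) gives $n(\theta_*)\le(1+o(1))\kappa/\delta$.

For $\theta\ge c\theta_1$ we have $z\le(1+o(1))\delta L^{-\eta}$, so $\delta\rho_1/y\to1$ uniformly. For $\theta\le\theta_1$ we have $z\ge\delta L$ and $\kappa v/z\ge\kappa\rho_1e^{(1-\kappa)\sqrt L}/L\to\infty$, so $\delta G\ge1-o(1)$ uniformly by (11). In both ranges $n\ge(1-o(1))/\delta$.

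Every interval $[\tau,c\tau]$ meets one of these ranges, so $S_2^0\ge(1-o(1))/\kappa$. Since $\eta$ is arbitrary and $S_2^0\le S_2^+$, the second assertion follows.

*Upper bound for $S_2^-$.* Suppose that Lemma 5 applies and $\kappa L\to0$. Then $\kappa\theta_*\to0$, so $y\sim z\sim\rho_2$ and $E\sim\rho_2+\kappa v$ uniformly on $[0,\theta_*]$. Also $H\sim\sigma/\rho_2$ there, because $H_0(0)\le H\le H(\theta_*)$. By (9), uniformly on $[0,\theta_*]$,
$$Y\sim1+\Phi,\qquad \Phi=\frac{\sigma\rho_2v}{(\rho_2+\kappa v)(\sigma\rho_2+\delta)}. \tag{14}$$

Let $\beta=(c-1)/(2c)$ and $\theta_*/c\le\theta\le\theta_*$. We may assume $Y\ge\delta^{-\beta}/5$. Then $\kappa\le5\delta^\beta$, so (14) holds, and $v\le(1+o(1))(\kappa\delta/\sigma)^{1/c}$. The arithmetic-geometric mean inequality, applied to both factors of the denominator or only to the second, gives
$$\Phi\le\frac14\sqrt{\frac{\sigma v}{\kappa\delta}}\le\frac{1+o(1)}4\Big(\frac\sigma{\kappa\delta}\Big)^\beta,\qquad \Phi\le\frac v2\sqrt{\frac\sigma{\rho_2\delta}}=O\Big(\delta^{-\beta+\frac1{2c}}\sqrt{\frac\sigma{\rho_2}}\Big).$$
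The second bound forces $\rho_2/\sigma\to0$, so $\sigma\sim\kappa$. The first then gives $Y\le(\frac14+o(1))\delta^{-\beta}$.

*Lower bound for $S_2^-$.* Take $\kappa=\delta^\beta$ and $\rho_2=\delta^{1-\beta}$. Since $\beta<1/2$, we have $\sigma\sim\kappa$, and (12) shows that Lemma 5 applies. At $\theta=\theta_*/c$ we get $v\sim\delta^{1/c}=\rho_2/\kappa$. Also $\sigma\rho_2\sim\delta$. So (14) gives $Y\sim\rho_2/(4\delta)=\delta^{-\beta}/4$. ∎

For the errors of 50% examined in [3], the worst-case loss is thus asymptotic to $\frac14\delta^{-1/4}$ downwards and to $L/(2\ln L)$ upwards.

## 4 Job size distributions with more than two phases

In this section $N$ is any finite number and
$$\gamma=\frac{c-1}{2c-1}.$$

### 4.1 Upper bounds for the loss

By Theorem 3, a large loss requires a steep fall of $u$. The next lemma shows that a steep fall beyond the threshold already makes the low priority queue long.

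**Lemma 7.** *Let $0\le\theta<t$, and let $g$ be the mean of $h$ over $[\theta,t]$. Then*
$$2Q(\theta)\ge g\Big(\frac{u(\theta)}{u(t)}-1\Big).$$

**Proof.** Put $a=u(\theta)/u(t)-1=e^{g(t-\theta)}-1$ and $s=g/a$. Since $u$ is log-convex and decreasing, $u(\theta+x)/u(\theta)\le e^{-g\min\{x,t-\theta\}}$. Hence
$$1-\hat k(s)=s\int_0^\infty e^{-sx}\frac{u(\theta+x)}{u(\theta)}\,dx\le\frac{1+a(1+a)^{-1-1/a}}{1+a}\le\frac2{2+a}.$$
The last step uses $(1+a)^{1+1/a}\ge2+a$, which follows from $\frac{\ln(1+a)}a\ge\frac1{1+a}\ge\ln\frac{2+a}{1+a}$. So $\hat r(s)\ge a/2$. By the Cauchy-Schwarz inequality, $2Q\ge4s\,\hat r(s)^2\ge ga$. ∎

**Proposition 8.** *If $\theta/c\le t\le c\theta$, then*
$$\frac{n(t)}{n(\theta)}\le\big(1+n(\theta)\big)^{1-1/c}\qquad\text{and}\qquad\frac{n(t)}{n(\theta)}\le\Big(\frac2\delta\Big)^\gamma .$$

**Proof.** We may assume $\theta>0$. Let $Y=n(t)/n(\theta)$.

Let $t\le\theta$. Log-convexity and $u(0)=1$ give $u(t)\le u(\theta/c)\le u(\theta)^{1/c}$. Since $1/u\le1+n$, the first inequality follows from (6).

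Let $t\ge\theta$. Let $g$ be the mean of $h$ over $[\theta,c\theta]$, and put $A=u(\theta)/u(c\theta)$ and $B=e^{g\theta}=A^{1/(c-1)}$. Since $h\ge g$ on $[0,\theta]$, we have $1/u(\theta)\ge B$ and $V(\theta)\ge(B-1)/g$. Also $u(\theta)/\delta\ge A$. By (4) and Lemma 7,
$$1+n(\theta)\ge B+A-1+(B-1)(A-1)=AB=A^{c/(c-1)} .$$
Since $Y\le A$ by (6), the first inequality holds here too.

Finally, (1) gives $Y(1+n(\theta))\le(1+\rho)/\delta$. Hence $Y^{1/\gamma}=Y\cdot Y^{c/(c-1)}\le2/\delta$. ∎

**Proposition 9.** *There is a constant $C$, depending only on $c$, such that every system has a $\tau$ with $\ell([\tau,c\tau])\le C\delta^{-\gamma/2}$.*

**Proof.** If $\theta_*=0$, then $n$ is constant by (1). Let $\theta_*>0$ and $n_*=n(\theta_*)$. By continuity, for some $\tau\in[\theta_*/c,\theta_*]$ the losses on $[\tau,\theta_*]$ and $[\theta_*,c\tau]$ have the same value $Y$. So there are $\theta_1\le\theta_*\le\theta_2\le c\theta_1$ with $n(\theta_1)=n(\theta_2)=Yn_*$. We may assume $Y\ge\max\{2,\delta^{-\gamma/2}\}$. Below, $C_1$ and $C_2$ depend only on $c$.

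*A lower bound for $n_*$.* By (6) there are $t_1\in[\theta_1,\theta_*)$ and $t_2\in(\theta_*,\theta_2]$ with $u(t_1)=Yu(\theta_*)$ and $u(t_2)=u(\theta_*)/Y$. The mean of $h$ over $[t_1,t_2]$ is $g=2\ln Y/(t_2-t_1)$, and $gt_1\ge2\ln Y/(c-1)$. Since $h\ge g$ on $[0,t_1]$,
$$V(\theta_*)\ge Y\big(Y^{2/(c-1)}-1\big)/g .$$
The mean of $h$ over $[\theta_*,t_2]$ is at least $g/2$, so Lemma 7 gives $2Q(\theta_*)\ge g(Y-1)/2$. Therefore
$$n_*\ge2V(\theta_*)Q(\theta_*)\ge Y^{2c/(c-1)}/C_1. \tag{15}$$

*An upper bound for $n_*$.* By (4) and Lemma 2, $f\le(u+Dh)/\delta$. Also $\theta u\le D$ and $\theta h\le\ln(1/u)\le L$. Since $1/u(\theta_1)-1\le n_*$, we get
$$(Y-1)n_*\le f(\theta_1)\le\frac{(1+L)D(\theta_1)}{\delta\,\theta_1}.$$
The mean of $h$ over $[\theta_*,\theta_2]$ is at least $\ln Y/((c-1)\theta_1)$. Lemma 7 and (8) now give
$$n_*\ge2V(\theta_*)Q(\theta_*)\ge\frac{D(\theta_1)\ln Y}{(c-1)\theta_1}\Big(\frac1{u(\theta_2)}-\frac1{u(\theta_*)}\Big)\ge\frac{\delta\,(Y-1)^2n_*^2\ln Y}{(c-1)(1+L)} .$$
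As $\ln Y\ge\max\{\ln2,\gamma L/2\}$, it follows that $Y^2n_*\le C_2/\delta$. Together with (15) this gives $Y^{2/\gamma}\le C_1C_2/\delta$. ∎

### 4.2 An example with three phases

We construct a function $n$ with a narrow valley whose two sides have heights that can be chosen separately. A very fast phase carries most of the load but adds almost nothing to $D$. A middle phase makes $u$ fall exponentially near the optimal threshold. A slow phase keeps the term $2VQ$ small at the bottom of the valley.

**Proposition 10.** *Let $P\ge1$, $R\ge4$, $X=PR$, $M>X$ and $\theta_0=\ln(M/R)$. There are three-phase systems with $\delta=1/(XM)$ and with arbitrarily large coefficient of variation of the job size, such that $n(\theta_0)\le6M$ and*
$$n(\theta_0-t)\ge\frac M8\min\{e^t,P\}\quad(0\le t\le\theta_0),\qquad n(\theta_0+t)\ge\frac M8\min\{e^t,R\}\quad(t\ge0).$$

**Proof.** Take
$$(\rho_2,\mu_2)=\Big(\frac1R,\,1\Big),\qquad(\rho_3,\mu_3)=\Big(\frac{e^{\theta_0/X}}{RM},\,\frac1X\Big),\qquad\rho_1=1-\delta-\rho_2-\rho_3 .$$
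We have $\rho_3\le R^{-2}e^{-3\theta_0/4}$ and $\delta\le1/16$, so $\rho_1>0$. We let $\mu_1\to\infty$. Then $\lambda\to\infty$, and the ratio of the second moment to the squared mean, $2\lambda\rho^{-2}\sum_i\rho_i/\mu_i$, tends to infinity.

*The limit.* Let $\theta_1=\theta_0-\ln P=\ln(M/X)>0$. Uniformly on $[\theta_1,\theta_0]$, the contributions of the first phase to $u$, $u'$ and $D$ tend to zero, and so does its contribution to $k$ in $L^2$. On the imaginary axis $|\hat k|\le\rho$, and the map $\hat k\mapsto\hat k/(1-\hat k)$ is Lipschitz on this disc. By Plancherel's theorem, $Q$ converges uniformly as well.

So on $[\theta_1,\theta_0]$ it suffices to prove strict inequalities for the limits. At $\theta=\theta_0-t$, where $0\le t\le\ln P$, these are given by (5) with $\kappa=1/X$:
$$u=\delta+v+z,\qquad v=\frac{e^t}M,\qquad z=\frac{e^{t/X}}{RM},\qquad 2VQ=\frac{D\,(h^2+q^2Mu)}E .$$
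Here $h\le1$ and $q\ge1-\delta/v\ge3/4$. Since $e^{t/X}\le P^{1/(4P)}<1.1$, we also have
$$1\le RME=\frac1P+e^{t/X}+\frac1{PX}+\frac{e^t}P\le4 .$$

*The bottom.* At $t=0$ we have $1\le Mu\le3/2$ and
$$D\le\frac1R+(\delta+\rho_3)\theta_0\le\frac1R\Big(1+\frac{\theta_0e^{-\theta_0}}4+\frac{\theta_0e^{-3\theta_0/4}}4\Big)\le\frac5{4R}.$$
By (4),
$$n(\theta_0)\le\frac1u+\frac u\delta+\frac Du+2VQ\le\Big(1+\frac32+\frac5{16}+\frac{25}8\Big)M<6M .$$

*The left side.* For $0\le t\le\ln P$ we have $D\ge1/R-v$ and $Mu\ge e^t$. Hence
$$2VQ\ge\frac9{64}e^tM(1-Rv),\qquad \frac u\delta-1\ge\frac v\delta\ge e^tM\cdot Rv .$$
So $f\ge\frac9{64}e^tM>e^tM/8$ in the limit, and $f\ge e^tM/8$ for all large $\mu_1$. For $\theta\le\theta_1$, Theorem 3 then gives $n(\theta)\ge f(\theta_1)\ge PM/8$.

*The right side.* For large $\mu_1$ we have $\rho_1e^{-\mu_1\theta_0}\le1/(RM)$. Then $Mu(\theta_0+t)\le e^{-t}+3/R$ for all $t\ge0$. In particular $u\le1/2$ there, and
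$$n\ge\frac1u-1\ge\frac1{2u}\ge\frac M8\min\{e^t,R\}.\qquad ∎$$

### 4.3 Worst-case loss

**Theorem 11.** *For every finite $N\ge3$, every $c>1$ and every $\rho\in(0,1)$,*
$$\frac1{2352}\,\delta^{-\gamma}\le S_N^{\pm}\le\sqrt2\,\delta^{-\gamma},\qquad\frac1{48}\,\delta^{-\gamma/2}\le S_N^0\le C\,\delta^{-\gamma/2},$$
*where $\gamma=(c-1)/(2c-1)$ and $C$ depends only on $c$. The lower bounds remain true if the coefficient of variation is required to exceed any given number.*

**Proof.** The upper bounds are Propositions 8 and 9, since $\gamma<1/2$.

For the lower bounds, apply Proposition 10 with $X=\delta^{-\gamma}$ and $M=X^{c/(c-1)}$, so that $XM=1/\delta$. We may assume that the bound to be proved exceeds $1$, and then the values of $P$ and $R$ below are admissible. With $\theta_1=(\ln M)/c$ we have $\theta_0-\ln P=\theta_1$ and $\theta_0+\ln R=c\theta_1$. Therefore
$$\frac{n(\theta)}{n(\theta_*)}\ge\frac P{48}\quad\text{for }\theta\le\theta_1,\qquad\frac{n(\theta)}{n(\theta_*)}\ge\frac R{48}\quad\text{for }\theta\ge c\theta_1 .$$

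For $S_N^+$ take $P=49$ and $R=X/49$. The first inequality forces $\theta_*>\theta_1$. So $c\theta_*>c\theta_1$, and the loss at $c\theta_*$ is at least $X/2352$.

For $S_N^-$ take $R=49$ and $P=X/49$. The second inequality forces $\theta_*<c\theta_1$, so the loss at $\theta_*/c$ is at least $X/2352$.

For $S_N^0$ take $P=R=\sqrt X$. Every interval $[\tau,c\tau]$ meets one of the two ranges, so its loss is at least $\sqrt X/48$. ∎

The constants for $S_N^\pm$ are absolute, so $c$ may depend on $\rho$. As $\rho\to1$, these losses stay bounded if and only if $c-1=O(1/L)$. This is the relative precision to which the optimal threshold must be known. In the examples for $S_N^\pm$ the wrong threshold gives $n\ge1/(392\,\delta)$, which is of the same order as under PS.

The example also limits the accuracy of the upper bound $\overline\Upsilon$ of [3]. In our notation, $\lambda\overline\Upsilon$ is (4) with $Q$ replaced by $(u/\delta)\int k^2$. Take $R=4$ and $M=2X$, so that $\delta=1/(32P^2)$. In the limit at $\theta_0$ we have $\int k^2\ge v^2/(2u^2)\ge2/9$ and $D\ge1/(2R)$, hence $\lambda\overline\Upsilon\ge\frac29PM$. For large $\mu_1$ this gives $\overline\Upsilon(\theta_0)/\overline T(\theta_0)\ge P/27$, which is of order $(1-\rho)^{-1/2}$.

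## 5 Conclusion

We have determined the worst-case sensitivity of TLPS to its threshold for hyper-exponential job sizes. With two phases the advice of [3] to err upwards is justified in heavy traffic: it replaces a power of $1/(1-\rho)$ by less than a logarithm. With three phases both directions cost $(1-\rho)^{-(c-1)/(2c-1)}$ up to absolute constants, however large the variance. Further phases do not raise this order, and the best hedge only halves the exponent.

Theorem 3 suggests a remedy. The threshold can be specified through the fraction of time the high priority queue is empty, which the server can observe. If this fraction is within a factor $c$ of its value at the optimal threshold, the expected sojourn time is within a factor $c$ of its minimum, at every load and for any finite number of phases.

## 6 Appendix: Proof of Lemma 2

After merging equal rates, $\hat k(s)=\sum_ik_i/(s+\mu_i)$ with $k_i>0$. This function has a negative derivative between its poles, and $\hat k(0)<1$. So the roots $-b_i$ of $\hat k(s)=1$ are simple and negative, and they interlace with the poles (see also [9, Lemma 1]). Hence
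$$r(x)=\sum_i\nu_ie^{-b_ix},\qquad\nu_i=-1/\hat k'(-b_i)>0,$$
where $\nu_i$ and $b_i$ are smooth in $\theta$. We have $\sum_i\nu_i=h$ and $\sum_i\nu_i/b_i=u/\delta-1$. The first assertion follows from
$$Q=\sum_{i,j}\frac{\nu_i\nu_j}{b_i+b_j}\le\sum_{i,j}\frac{\nu_i\nu_j}4\Big(\frac1{b_i}+\frac1{b_j}\Big)=\frac h2\Big(\frac u\delta-1\Big).$$

The definition of $k$ gives $\partial_\theta k=hk+\partial_xk$, that is, $\partial_\theta\hat k=(h+s)\hat k-h$. Therefore
$$\partial_\theta\hat r=(1+\hat r)^2\,\partial_\theta\hat k=(1+\hat r)(s\hat r-h),$$
which means $\partial_\theta r=\partial_xr+r*\partial_xr$. Multiplying by $2r$ and integrating, we obtain $dQ/d\theta=-h^2-J$, where
$$J=2\sum_{i,j,l}\frac{\nu_i\nu_j\nu_l\,b_l}{(b_i+b_j)(b_i+b_l)},\qquad\text{while}\qquad hQ=\sum_{i,j,l}\frac{\nu_i\nu_j\nu_l}{b_i+b_j}.$$

For each triple $(i,j,l)$ put
$$w=\frac{\nu_i\nu_j\nu_l}{3(b_i+b_j)(b_i+b_l)(b_j+b_l)},\qquad A=b_i^2+b_j^2+b_l^2,\qquad B=b_ib_j+b_ib_l+b_jb_l .$$
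Averaging over the permutations of the indices gives
$$J=\sum w\,(2A+2B),\qquad hQ=\sum w\,(A+3B).$$
Since $A\ge B\ge0$, we conclude that $hQ\le J\le2hQ$. ∎
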